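# A short proof of the well-definedness of resolvents of equilibrium problems on admissible complete CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kimura proved that, on an admissible complete CAT(1) space with the convex hull finite property, a monotone bifunction satisfying the standard convexity and semicontinuity conditions has an everywhere defined, single-valued and spherically nonspreading resolvent. We give a short self-contained proof of this theorem, in which each value of the resolvent is the limit of a Cauchy sequence. The proof uses no fixed point theorem, KKM lemma or compactness argument, and it shows that the convex hull finite property can be omitted.

2020 *Mathematics Subject Classification.* 90C33, 90C48, 49J35.

*Key words and phrases.* Equilibrium problem, resolvent, CAT(1) space, minimax theorem.

## 1. INTRODUCTION

Given a real-valued bifunction $f$ on a nonempty set $K$, the equilibrium problem asks for a point $z_0\in K$ satisfying
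$$f(z_0,y)\ge 0$$
for all $y\in K$. In linear spaces, its theory was developed by Blum and Oettli [1]. The resolvent of $f$, investigated in Hilbert spaces by Combettes and Hirstoaga [3], converts it into a fixed point problem.

Kimura and Kishi [10] carried resolvents over to Hadamard spaces with the convex hull finite property. This property requires that every continuous selfmapping of the closed convex hull of a finite set have a fixed point. Kumam and Chaipunya [13] removed it in the Hadamard case. They derived a KKM principle from the classical KKM lemma on a simplex and inserted it into the argument of [10].

In 2021, Kimura [9, Theorem 4.6] treated admissible complete CAT(1) spaces with the convex hull finite property, using the perturbation $-\log\cos d$ of Kajimura and Kimura [8]. Most of the work lies in showing that the resolvent has nonempty values. For this, he proves the continuity of a barycenter mapping, deduces a KKM lemma, solves the problem on a suitable ball by means of $\Delta$-convergent subnets, and then passes from the ball to $K$.

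In this paper, we prove all the conclusions of Kimura's theorem on every admissible complete CAT(1) space, under his conditions (E1)–(E4) on the bifunction. The four steps just listed are replaced by Lemma 3.1, an elementary statement about complete metric spaces. We take convex combinations of functions instead of points, so convex hulls in the space never appear. The strong convexity of the perturbation then allows completeness to do the work of compactness.

Several ingredients come from earlier work. In linear spaces, it is well known that minimax theorems can replace Brouwer's theorem in monotone problems; see Simons [15]. Lemma 3.1 is a minimax result in the spirit of Fan [5]. Its proof combines an approximate version of the perturbation used in the classical existence proof for saddle points [4, Chapter VI] with the familiar Cauchy estimate for minimizing sequences. For minimax theorems on geodesic spaces, see Zhang, Zhang and Sra [16] and Kohsaka [12]. Isobe and Shimoyama [7] obtain saddle points on metric spaces from strong convexity and concavity, without compactness. We use none of these theorems. The symmetrization (4.1), Minty's argument in Lemma 2.3, and the first variation (4.3) all occur in [9], and we include their short proofs.

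## 2. PRELIMINARIES

An *admissible CAT(1) space* is a uniquely geodesic metric space $X$ in which all distances are less than $\pi/2$ and
$$d(p,q)\le d_{\mathbb S^2}(\bar p,\bar q)$$
whenever $p,q$ lie on a geodesic triangle and $\bar p,\bar q$ are the corresponding points of its comparison triangle in the unit sphere $\mathbb S^2\subset\mathbb R^3$; see [2]. The diameter of $X$ may equal $\pi/2$. For $u,v\in X$ and $t\in[0,1]$, we write $tu\oplus(1-t)v$ for the point of the geodesic between $u$ and $v$ at distance $t\,d(u,v)$ from $v$. Convexity of subsets of $X$, and of functions on them, refers to these points.

Throughout this section, $X$ is an admissible CAT(1) space and $K$ is a nonempty closed convex subset of $X$.

We need only one geometric fact. If $x,u,v\in X$, $t\in[0,1]$ and $D=d(u,v)$, then
$$\cos d(x,tu\oplus(1-t)v)\,\sin D\ge \cos d(x,u)\sin(tD)+\cos d(x,v)\sin((1-t)D).\tag{2.1}$$
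Indeed, the comparison point $\bar p$ of $p=tu\oplus(1-t)v$ satisfies $(\sin D)\,\bar p=\sin(tD)\,\bar u+\sin((1-t)D)\,\bar v$ in $\mathbb R^3$. Taking the inner product with $\bar x$ and using $\cos d(x,p)\ge\langle\bar x,\bar p\rangle$, we get (2.1).

**Lemma 2.1** (cf. [8, 9]). *For $x\in X$, the function $\varphi=-\log\cos d(x,\cdot)$ is nonnegative, continuous and convex, and*
$$\varphi\left(\tfrac12u\oplus\tfrac12v\right)\le\tfrac12\varphi(u)+\tfrac12\varphi(v)-\tfrac18d(u,v)^2\tag{2.2}$$
*for all $u,v\in X$.*

*Proof.* Nonnegativity and continuity follow from admissibility. For (2.2), we may assume $D=d(u,v)>0$. Putting $t=1/2$ in (2.1) and dividing by $2\sin(D/2)$, we have
$$\cos d\left(x,\tfrac12u\oplus\tfrac12v\right)\cos\frac D2\ge\frac{\cos d(x,u)+\cos d(x,v)}2\ge\sqrt{\cos d(x,u)\cos d(x,v)}.$$
Now apply $-\log$ and use $-\log\cos(D/2)=\int_0^{D/2}\tan s\,ds\ge D^2/8$. This gives (2.2). Being continuous and midpoint convex along every geodesic, $\varphi$ is convex. $\square$

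**Lemma 2.2** (cf. Kimura–Kohsaka [11]). *If $g\colon K\to\mathbb R$ is convex and lower semicontinuous, then $\inf g>-\infty$.*

*Proof.* Fix $a\in K$, and choose $r>0$ such that $g\ge g(a)-1$ at all points of $K$ within distance $r$ of $a$. For $y\in K$ and $t=r/(r+d(a,y))$, the point $ty\oplus(1-t)a$ is one of them. Hence $g(a)-1\le tg(y)+(1-t)g(a)$, that is,
$$g(y)\ge g(a)-1-\frac{d(a,y)}r.\tag{2.3}$$
Since $d(a,y)<\pi/2$, the result follows. $\square$

As in [9], we consider bifunctions $f\colon K\times K\to\mathbb R$ such that, for all $w,y,z\in K$,

- (E1) $f(y,y)=0$;
- (E2) $f(y,z)+f(z,y)\le0$;
- (E3) $f(y,\cdot)$ is convex and lower semicontinuous;
- (E4) $\limsup_{t\downarrow0}f(tw\oplus(1-t)z,y)\le f(z,y)$.

We write $\operatorname{Equil}f$ for the solution set of the equilibrium problem. The next lemma is the usual argument going back to Minty [14].

**Lemma 2.3.** *If $f$ satisfies (E1)–(E4), then*
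$$\operatorname{Equil}f=\bigcap_{y\in K}\{z\in K\mid f(y,z)\le0\}.$$
*In particular, $\operatorname{Equil}f$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (E2). Conversely, let $z$ belong to the intersection, let $w\in K$, and put $y_t=tw\oplus(1-t)z$ for $t\in\,]0,1[$. Then
$$0=f(y_t,y_t)\le tf(y_t,w)+(1-t)f(y_t,z)\le tf(y_t,w).$$
Thus $f(y_t,w)\ge0$, and (E4) gives $f(z,w)\ge0$. The last assertion follows from (E3). $\square$

Finally, $\operatorname{Fix}T$ denotes the fixed point set of a mapping $T\colon X\to X$. Following [8], we call $T$ *spherically nonspreading of sum type* if
$$\cos d(x_1,Tx_2)+\cos d(x_2,Tx_1)\le2\cos d(Tx_1,Tx_2)$$
for all $x_1,x_2\in X$.

## 3. A MINIMAX LEMMA ON COMPLETE METRIC SPACES

This section involves no geodesics. Convex combinations of functions are taken pointwise, and $\inf g$ denotes the infimum of $g$ over its domain.

**Lemma 3.1.** *Let $K$ be a nonempty complete metric space and $\mathcal G$ a nonempty family of real-valued functions on $K$ which is closed under convex combinations. Suppose that every $g\in\mathcal G$ is lower semicontinuous, is bounded below, and satisfies*
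$$\tfrac14d(u,v)^2\le g(u)+g(v)-2\inf g\tag{3.1}$$
*for all $u,v\in K$. If $m=\sup_{g\in\mathcal G}\inf g<\infty$, then there exists $z_0\in K$ such that $g(z_0)\le m$ for every $g\in\mathcal G$.*

*Proof.* The number $m$ is finite. Fix once and for all a sequence $\{g_n\}\subset\mathcal G$ with $m-1/n^2\le\inf g_n\le m$.

Step 1. Associate a sequence with each $g\in\mathcal G$.

Since $(1-\frac1n)g_n+\frac1ng\in\mathcal G$, this function takes a value at most $m+1/n^2$ at some point $u_n\in K$. Equivalently,
$$(n-1)\bigl(g_n(u_n)-m\bigr)+\bigl(g(u_n)-m\bigr)\le\frac1n.$$
The first summand is at least $-1/n$, so the second is at most $2/n$. The second summand is at least $\inf g-m$, so the first is bounded above as well as below, independently of $n$. Therefore
$$g(u_n)\le m+\frac2n\qquad\text{and}\qquad g_n(u_n)\to m.\tag{3.2}$$

Step 2. Show that all these sequences have a common limit.

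Let $\{u_n\}$ and $\{v_n\}$ be the sequences associated with two members of $\mathcal G$, possibly the same. For every $w\in K$, the triangle inequality and (3.1) give
$$\begin{aligned}
\tfrac18d(u_n,v_k)^2&\le\tfrac14d(u_n,w)^2+\tfrac14d(v_k,w)^2\\
&\le g_n(u_n)+g_k(v_k)+(g_n+g_k)(w)-2\inf g_n-2\inf g_k.
\end{aligned}$$
Since $\frac12g_n+\frac12g_k\in\mathcal G$, we have $\inf(g_n+g_k)\le2m$. Taking the infimum over $w$ and using (3.2), we obtain
$$\tfrac18d(u_n,v_k)^2\le g_n(u_n)+g_k(v_k)+2m-2\inf g_n-2\inf g_k\to0$$
as $n,k\to\infty$. Thus every sequence from Step 1 is a Cauchy sequence, and its limit $z_0\in K$ does not depend on $g$. By (3.2) and lower semicontinuity, $g(z_0)\le m$ for every $g\in\mathcal G$. $\square$

## 4. THE RESOLVENT AND ITS PROPERTIES

We first solve the perturbed problem. The following result is [9, Theorem 4.5] without the convex hull finite property.

**Theorem 4.1.** *Let $K$ be a nonempty closed convex subset of an admissible complete CAT(1) space $X$, and let $f\colon K\times K\to\mathbb R$ satisfy (E1)–(E4). Then each $x\in X$ admits a point $z_0\in K$ such that*
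$$f(z_0,y)-\log\cos d(x,y)+\log\cos d(x,z_0)\ge0$$
*for all $y\in K$.*

*Proof.* Put $\varphi=-\log\cos d(x,\cdot)$ and
$$h(z,y)=f(z,y)+\varphi(y)-\varphi(z)$$
for $z,y\in K$. Since $\varphi$ is continuous and convex, $h$ satisfies (E1)–(E4). Let $\mathcal G$ consist of all finite convex combinations
$$g=\sum_{i=1}^l\mu_i\,h(y_i,\cdot),\qquad y_i\in K,\quad\mu_i\ge0,\quad\sum_{i=1}^l\mu_i=1.$$
Each such $g$ is the sum of $\varphi$ and a real-valued lower semicontinuous convex function on $K$. By Lemmas 2.1 and 2.2, it is lower semicontinuous and bounded below, and (2.2) holds with $g$ in place of $\varphi$. Bounding the value at the midpoint from below by $\inf g$, we get (3.1). Moreover, (E2) yields
$$\inf g\le\sum_{j=1}^l\mu_jg(y_j)=\frac12\sum_{i,j=1}^l\mu_i\mu_j\bigl(h(y_i,y_j)+h(y_j,y_i)\bigr)\le0.\tag{4.1}$$
Since $K$ is complete, Lemma 3.1 applies with $m\le0$. It provides $z_0\in K$ such that $h(y,z_0)\le0$ for every $y\in K$. By Lemma 2.3 applied to $h$, we have $h(z_0,y)\ge0$ for every $y\in K$. $\square$

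We now obtain the main theorem, which is [9, Theorem 4.6] with the same assumption removed.

**Theorem 4.2.** *Let $K$ be a nonempty closed convex subset of an admissible complete CAT(1) space $X$, and let $f\colon K\times K\to\mathbb R$ satisfy (E1)–(E4). For $x\in X$, put*
$$R_fx=\left\{z\in K\ \middle|\ \inf_{y\in K}\bigl(f(z,y)-\log\cos d(x,y)+\log\cos d(x,z)\bigr)\ge0\right\}.$$
*Then:*

- (i) *each $R_fx$ is a singleton, so that $R_f$ is a mapping of $X$ into $K$;*
- (ii) *for all $x_1,x_2\in X$,*
$$\frac{\cos d(x_1,R_fx_2)}{\cos d(x_1,R_fx_1)}+\frac{\cos d(x_2,R_fx_1)}{\cos d(x_2,R_fx_2)}\le2\cos d(R_fx_1,R_fx_2),\tag{4.2}$$
*and in particular $R_f$ is spherically nonspreading of sum type;*
- (iii) *$\operatorname{Fix}R_f=\operatorname{Equil}f$, and this set is closed and convex.*

*Proof.* Let $x\in X$, $z\in R_fx$ and $w\in K\setminus\{z\}$. Put $D=d(z,w)$, $q=\cos d(x,w)/\cos d(x,z)$, and $y_t=tw\oplus(1-t)z$ for $t\in[0,1]$. Using first (E1) and (E3), then the definition of $R_fx$, and then (2.1), we have
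$$tf(z,w)\ge f(z,y_t)\ge\log\frac{\cos d(x,y_t)}{\cos d(x,z)}\ge\log\frac{q\sin(tD)+\sin((1-t)D)}{\sin D}.$$
The first and last expressions vanish at $t=0$. Comparing their right derivatives there, we get
$$f(z,w)\ge\frac D{\sin D}\left(\frac{\cos d(x,w)}{\cos d(x,z)}-\cos D\right).\tag{4.3}$$

Now let $z_1\in R_fx_1$ and $z_2\in R_fx_2$. If $z_1\ne z_2$, apply (4.3) to $(x,z,w)=(x_1,z_1,z_2)$ and to $(x_2,z_2,z_1)$. Adding the two inequalities and using (E2), we obtain
$$\frac{\cos d(x_1,z_2)}{\cos d(x_1,z_1)}+\frac{\cos d(x_2,z_1)}{\cos d(x_2,z_2)}\le2\cos d(z_1,z_2).\tag{4.4}$$
If $z_1=z_2$, both sides of (4.4) equal $2$.

When $x_1=x_2$, the two fractions in (4.4) are positive and reciprocal, so their sum is at least $2$. This forces $z_1=z_2$. Since $R_fx$ is nonempty by Theorem 4.1, we have (i).

Inequality (4.4) now becomes (4.2). Its numerators are positive and its denominators lie in $]0,1]$, so $R_f$ is spherically nonspreading of sum type. This proves (ii).

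If $z=R_fz$, then (4.3) with $x=z$ gives $f(z,w)\ge0$ for all $w\in K\setminus\{z\}$. Together with (E1), this shows $z\in\operatorname{Equil}f$. Conversely, if $z\in\operatorname{Equil}f$, then $f(z,y)-\log\cos d(z,y)\ge0$ for all $y\in K$, which means $z=R_fz$. Closedness and convexity follow from Lemma 2.3, and (iii) is proved. $\square$

## 5. CONSEQUENCES FOR EXISTENCE AND APPROXIMATION

The convex hull finite property can also be dropped from the application given in [9, Theorem 5.8]. For this purpose only, we quote the following result. Recall that $\{x_n\}$ is *$\Delta$-convergent* to $x_0$ if, for each subsequence $\{x_{n_k}\}$, the point $x_0$ is the unique minimizer of $y\mapsto\limsup_k d(x_{n_k},y)$.

**Theorem 5.1** (Kimura–Kohsaka [11]). *Let $X$ be a nonempty admissible complete CAT(1) space with $\operatorname{diam}X<\pi/2$, and let $T\colon X\to X$ satisfy*
$$\cos d(x_1,Tx_2)\cos d(x_2,Tx_1)\le\cos^2d(Tx_1,Tx_2)$$
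*for all $x_1,x_2\in X$. Then $T$ has a fixed point, and every orbit $\{T^nx\}$ is $\Delta$-convergent to a fixed point of $T$.*

**Theorem 5.2.** *In addition to the assumptions of Theorem 4.2, suppose that $\operatorname{diam}X<\pi/2$. Then the equilibrium problem for $f$ has a solution, and $\{R_f^nx\}$ is $\Delta$-convergent to a solution for every $x\in X$.*

*Proof.* By Theorem 4.2 (ii) and the inequality of arithmetic and geometric means, $T=R_f$ satisfies the hypothesis of Theorem 5.1. By Theorem 4.2 (iii), its fixed points are exactly the solutions. $\square$

We close with a remark on Hadamard spaces. In such a space, $\varphi=\frac12d(x,\cdot)^2$ is continuous and convex, and it satisfies (2.2) by the CAT(0) inequality. The proofs of (2.3) and Lemma 2.3 apply unchanged. By (2.3), the sum of $\varphi$ and a real-valued lower semicontinuous convex function is bounded below. Hence, if $K$ is nonempty, closed and convex and $f$ satisfies (E1)–(E4), the proof of Theorem 4.1 gives $z_0\in K$ with
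$$f(z_0,y)+\tfrac12d(x,y)^2-\tfrac12d(x,z_0)^2\ge0$$
for all $y\in K$. Thus the existence of resolvents on Hadamard spaces, known from [10, 13], also follows without a KKM lemma.
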